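\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{\textbf{Remark}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ave}{\mathsf{ave}}

\title{A short proof of uniform consistency in the sparse Rasch model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the sparse Rasch model, each of $r$ individuals attempts each of $t\ge r$ items independently with probability $p$.
\citet{peng2025} showed that, for bounded parameters and $t\asymp r$, the maximum likelihood estimator exists and has entrywise error $O\{(\log r/(rp))^{1/2}\}$ once $p\ge c_0\log r/r$.
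We give a short proof of this theorem.
We maximise the likelihood near the true parameter and show that the resulting error has almost the same average over the neighbours of any node as over the whole opposite side of the response graph.
A maximum principle then yields existence and the rate together.
The proof uses no regularised estimator, no gradient descent and no preliminary $\ell_2$ bound, and it quotes only Hoeffding's inequality and the matrix Chernoff bound.
It gives explicit constants and, with $\log(r+t)$ in place of $\log r$, does not need $t\asymp r$.
When $t\asymp r$, we also prove asymptotic normality over the same range of $p$.
\end{abstract}

\section{Introduction}

Educational and psychological tests record which of a set of items each individual answers correctly.
The model of \citet{rasch1960} explains such data by one ability $\alpha_i$ per individual and one difficulty $\beta_j$ per item:
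\[
\PP(\text{the answer of individual $i$ to item $j$ is correct})=\mu(\alpha_i-\beta_j),
\qquad \mu(x)=\frac{e^x}{1+e^x}.
\]
With $r$ individuals and $t$ items there are $n=r+t$ parameters, so fixed-dimensional likelihood theory does not apply.
\citet{haberman1977} developed asymptotic theory for the maximum likelihood estimator (MLE) when all responses are observed, and \citet{chenli2023} allowed missing responses.

In a large test, most individuals see only a small share of the items.
\citet{peng2025} modelled this by observing each response independently with probability $p$.
Their main theorem states that, when $t\asymp r$ and the parameters are bounded, the MLE exists and has entrywise error at most of order $\{\log r/(rp)\}^{1/2}$ for all $p\ge c_0\log r/r$.
Up to the constant $c_0$, this is the whole range in which the response graph is connected.

The Rasch model is the model of \citet{bradley1952} on a bipartite graph, and the proof of \citet{peng2025} adapts the leave-one-out analysis of that model by \citet{chen2019} and \citet{chen2022}.
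This analysis has four stages.
An induction along gradient descent sequences locates a regularised MLE.
The bound is transferred to a restricted MLE, which proves existence.
An $\ell_2$ bound is derived next.
Finally, a second leave-one-out argument turns it into the entrywise rate.

Other methods have been developed for the Bradley--Terry model, including chaining \citep{han2020}, preconditioned gradient descent \citep{chen2023,yang2024}, and a general theory of perturbed optimisation under a dominance condition on the information matrix \citep{spokoiny2025}.
Two recent papers treat an arbitrary graph in terms of the spectral gap $\lambda_2$ of its Laplacian, which is of order $rp$ here.
\citet{yangma2026} use level sets to obtain the error $(\log n)^{3/2}/\lambda_2^{1/2}$ when $\lambda_2\gtrsim\log n$.
\citet{han2026} use electrical networks to obtain $(\log n/\lambda_2)^{1/2}+(\log n)^2/\lambda_2$ when $\lambda_2\gg(\log n)^2$.
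Both cover many more designs than we do, but neither contains the theorem of \citet{peng2025}: the first loses a factor $\log n$, and the second excludes the sparsest graphs.

This paper makes two contributions.
First, and mainly, we prove that theorem in full by a direct argument.
Let $\hat u$ be the error of the MLE restricted to a fixed neighbourhood of the truth. There are two steps.
\begin{enumerate}
\item Deleting one node changes the log-likelihood by at most twice its degree, so it moves $\hat u$ only slightly. The neighbours of the node therefore behave like a fresh random sample: the average of $\hat u$ over them is close to its average over the opposite side of the graph.
\item By the first-order condition, if $\hat u$ is close to its maximum at a node, then so is its average over the neighbours of that node. Used twice together with step 1, this shows that the maximum of $\hat u$ is close to its mean. The same holds for the minimum, so the restriction is inactive.
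\end{enumerate}
Second, we use the same objects to prove the central limit theorem stated by \citet{peng2025} for all $p\ge c_0\log r/r$.

Several ingredients are borrowed.
Deleting a node to gain independence was used for paired comparisons by \citet{chen2019}.
Restricted estimators, and the plan of showing that the restriction is inactive, appear in \citet{chen2022} and \citet{peng2025}.
Deriving stability from strong convexity by comparing objective values is standard in learning theory \citep{bousquet2002}.
Examining the likelihood equations at the extreme errors goes back at least to \citet{simons1999}.
Our contribution is the observation that a crude stability bound, applied to signed averages over neighbours, is all that a maximum principle needs.
Remarks \ref{rem-a}--\ref{rem-c} compare the results and proofs in more detail.

Section \ref{sec-main} describes the model and states the two theorems.
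Section \ref{sec-discussion} discusses their scope, and Section \ref{sec-appendix} contains all proofs.

\emph{Notations.}
We write $[n]=\{1,\ldots,n\}$, $\one$ for the vector of ones and $e_1,\ldots,e_n$ for the standard basis of $\RR^n$.
For $x\in\RR^n$ and a nonempty $A\subset[n]$, let $\ave_A(x)=|A|^{-1}\sum_{j\in A}x_j$ and $\ave(x)=\ave_{[n]}(x)$.
The $\ell_q$-norm is $\|\cdot\|_q$, and $\partial_m$ is the derivative in the $m$th coordinate.
The relation $a\lesssim b$ means $a\le Cb$ for a constant $C$ independent of $r$, $t$ and $p$, and $a\asymp b$ means $a\lesssim b\lesssim a$.
Order in probability is denoted by $O_P$.

\section{Main results}
\label{sec-main}

Label the individuals by $\cI=[r]$ and the items by $\cJ=\{r+1,\ldots,n\}$, and call these sets the two \emph{sides}.
Put $\theta=(\alpha_1,\ldots,\alpha_r,\beta_1,\ldots,\beta_t)^\top$, with true value $\theta^*$.
For $i\in\cI$ and $j\in\cJ$, let
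\[
X_{ij}\sim\mathrm{Bernoulli}(p),\qquad a_{ij}\sim\mathrm{Bernoulli}\{\mu(\theta_i^*-\theta_j^*)\},
\]
all independently.
The outcome $a_{ij}$ is observed when $X_{ij}=1$, and these pairs are the edges of the response graph.
Set $X_{ji}=X_{ij}$ and $a_{ji}=1-a_{ij}$.
Since $\mu(-x)=1-\mu(x)$, the two sides now play identical roles, and we may assume $r\le t$.

For a node $m\in[n]$, let $S_m$ be the side not containing $m$.
Let $N_m=\{j\in S_m:X_{mj}=1\}$ be its set of neighbours and $d_m=|N_m|$ its degree.

\subsection{Maximum likelihood estimation}

Given the graph, the negative log-likelihood is
\[
\ell(\theta)=\sum_{i\in\cI,\,j\in\cJ}X_{ij}\big\{\log(1+e^{\theta_i-\theta_j})-a_{ij}(\theta_i-\theta_j)\big\}.
\]
An MLE $\hat\theta$ is a minimiser of $\ell$ over $\RR^n$.
The function $\ell$ is convex and is unchanged when a multiple of $\one$ is added to $\theta$.
Uniqueness is therefore understood after imposing $\ave(\theta)=0$ or $\theta_1=0$.

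\subsection{Consistency of the MLE}

Let $\kappa=\max_i\theta_i^*-\min_i\theta_i^*$ and $\gamma=\mu'(\kappa+1)$, so that $e^{-\kappa-1}/4\le\gamma\le1/4$.
We use two conditions.

\begin{condition}
\label{con-size}
$r\le t\le c_1r$ for a constant $c_1$.
\end{condition}

\begin{condition}
\label{con-p}
$p\ge c_0\log n/r$, where $c_0\ge20\gamma^{-5}$.
\end{condition}

\begin{theorem}[\textbf{Existence and entrywise error of the MLE}]
\label{th-main}
Under Condition \ref{con-p}, with probability at least $1-5n^{-7}$, the MLE exists, is unique and satisfies
\begin{equation}
\label{eq-main}
\|\hat\theta-\theta^*-\ave(\hat\theta-\theta^*)\one\|_\infty^2\le\frac{4\log n}{\gamma^5\,rp}.
\end{equation}
If Condition \ref{con-size} also holds and $\kappa=O(1)$, then on the same event
\begin{equation}
\label{eq-main-b}
\|\hat\theta-\theta^*-\ave(\hat\theta-\theta^*)\one\|_2^2\lesssim\frac{\log r}{p},
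\qquad
\|\hat\theta-\theta^*-\ave(\hat\theta-\theta^*)\one\|_\infty^2\lesssim\frac{\log r}{rp}.
\end{equation}
\end{theorem}

\begin{remark}
\label{rem-a}
Under Condition \ref{con-size}, $\log n\le2\log r$ as soon as $r\ge1+c_1$.
If $\kappa=O(1)$, Condition \ref{con-p} then holds whenever $p$ exceeds a sufficiently large constant times $\log r/r$.
Thus Theorem \ref{th-main} contains Theorem 1 of \citet{peng2025}, with the same range of $p$, the same two rates and the same probability $1-O(r^{-7})$.
\end{remark}

\begin{remark}
\label{rem-b}
Of the four stages in \citet{chen2022} and \citet{peng2025}, the first three are absent from our proof.
The leave-one-out comparison in the fourth is replaced by the single line \eqref{eq-stable}.
Its right-hand side does not involve the estimation error, so there is no recursive inequality to solve.
The proof also needs no upper bound on the degrees and no spectral bound for graphs with a node deleted.
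\end{remark}

\subsection{Asymptotic normality of the MLE}

We now normalise by $\hat\theta_1=\theta_1^*=0$.
The diagonal entries of the Fisher information matrix are $v_{mm}=\sum_{j\in N_m}\mu'(\theta_m^*-\theta_j^*)$.

\begin{theorem}[\textbf{Central limit theorem}]
\label{th-clt}
Assume Conditions \ref{con-size} and \ref{con-p} and $\kappa=O(1)$.
Let $M\subset\{2,\ldots,n\}$ be a nonrandom set of fixed size $s$, and let $\Sigma=(\delta_{ij}/v_{ii}+1/v_{11})_{i,j\in M}$, where $\delta_{ij}$ is the Kronecker delta.
As $r\to\infty$, the vector $\Sigma^{-1/2}(\hat\theta_i-\theta_i^*)_{i\in M}$ converges in distribution to $N(0,I_s)$.
\end{theorem}

\begin{remark}
\label{rem-c}
Taking $M=\{2,\ldots,s+1\}$ gives the statement of Theorem 2 of \citet{peng2025}.
Their proof approximates the inverse information matrix and bounds a remainder by $O_P\{\log r/(rp^2)\}$.
That bound is negligible against the standard error $(rp)^{-1/2}$ only when $p^3\gg(\log r)^2/r$.
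We use instead the expansion \eqref{eq-expansion}, which holds throughout Condition \ref{con-p}.
\citet{gao2023} proved an expansion with the same leading term for the Bradley--Terry model when $np\gg(\log n)^{3/2}$.
Theirs holds for all coordinates simultaneously, whereas ours concerns a fixed number of them.
\end{remark}

\section{Discussion}
\label{sec-discussion}

We have shown that existence and the entrywise rate of the MLE follow from a spectral gap, Hoeffding's inequality and a maximum principle.
The explicit bound \eqref{eq-main} also bears on two questions raised by \citet{peng2025}, namely whether the sides may have very different sizes and whether $\kappa$ may grow.
For arbitrary $r$ and $t$, it gives uniform consistency whenever $e^{5\kappa}\log(r+t)=o\{p\min(r,t)\}$.

Some limitations remain.
We have not optimised the constants or the power of $\gamma$.
When the sides are unbalanced, \eqref{eq-main} is governed by the nodes of small degree, and we prove neither a better rate for the other side nor a central limit theorem.
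Finally, Lemma \ref{le-average} uses the fact that each neighbourhood is a random sample.
The argument therefore does not remove the extra logarithms in the results of \citet{yangma2026} and \citet{han2026} for fixed graphs.

\section{Appendix}
\label{sec-appendix}

Condition \ref{con-p} is assumed throughout.
Sections \ref{sub-pre}--\ref{sub-main} prove Theorem \ref{th-main}, and Section \ref{sub-clt} proves Theorem \ref{th-clt}.

\subsection{Preliminaries}
\label{sub-pre}

We quote two concentration inequalities.

\emph{Hoeffding's inequality} \citep[Theorems 2 and 4]{hoeffding1963}.
Suppose that $k$ random variables are independent and each takes values in an interval of length one, or that they are drawn without replacement from a finite population contained in such an interval.
Then their average differs from its expectation by more than $h>0$ with probability at most $2e^{-2kh^2}$.

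\emph{The matrix Chernoff bound} \citep[Theorem 1.1]{tropp2012}.
Let $Y$ be a finite sum of independent positive semidefinite $D\times D$ matrices, each of operator norm at most $B$.
If $\lambda_{\min}(\EE Y)\ge\nu>0$, then $\PP\{\lambda_{\min}(Y)\le\nu/2\}\le De^{-\nu/(8B)}$.

For $i$ and $j$ on opposite sides, define
\[
f_{ij}(x)=\log(1+e^{\theta_i^*-\theta_j^*+x})-a_{ij}(\theta_i^*-\theta_j^*+x).
\]
Then $f_{ji}(x)=f_{ij}(-x)$, and
\begin{equation}
\label{eq-f}
|f_{ij}'|\le1\quad\text{and}\quad\gamma\le f_{ij}''\le1/4\qquad\text{on }[-1,1].
\end{equation}
We express the likelihood in terms of the error $u=\theta-\theta^*$:
\[
F(u)=\ell(\theta^*+u)=\sum_{i\in\cI,\,j\in\cJ}X_{ij}f_{ij}(u_i-u_j),
\qquad
\partial_mF(u)=\sum_{j\in N_m}f_{mj}'(u_m-u_j).
\]
The vector $g=\nabla F(0)$ has entries $g_m=\sum_{j\in N_m}\{\mu(\theta_m^*-\theta_j^*)-a_{mj}\}$.
Let
\[
Q(x)=\sum_{i\in\cI,\,j\in\cJ}X_{ij}(x_i-x_j)^2
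\]
be the quadratic form of the graph Laplacian.
The following bound on its spectral gap is standard.

\begin{lemma}
\label{le-gap}
With probability at least $1-n^{-7}$,
\begin{equation}
\label{eq-gap}
Q(x)\ge\frac{rp}{2}\,\|x-\ave(x)\one\|_2^2\qquad\text{for all }x\in\RR^n.
\end{equation}
On this event, $d_m\ge rp/4$ for every $m$.
\end{lemma}

\begin{proof}
The matrix of $Q$ is the sum of the independent matrices $X_{ij}(e_i-e_j)(e_i-e_j)^\top$, each of norm at most $2$.
If $\ave(x)=0$, then
\begin{equation}
\label{eq-EQ}
\EE Q(x)=p\Big\{t\sum_{i\in\cI}x_i^2+r\sum_{j\in\cJ}x_j^2+2\Big(\sum_{i\in\cI}x_i\Big)^2\Big\}\ge rp\|x\|_2^2.
\end{equation}
By the matrix Chernoff bound on $\one^\perp$, \eqref{eq-gap} fails with probability at most $ne^{-rp/16}\le n^{-7}$.
For the degrees, take $x=e_m$.
\end{proof}

\subsection{The restricted MLE}
\label{sub-restricted}

Let $\hat u$ be a minimiser of $F$ over the compact convex set
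\[
K=\{u\in\RR^n:\ \ave(u)=0,\ \ u_i-u_j\le1\text{ for all }i,j\in[n]\}.
\]
By \eqref{eq-f} and Taylor's theorem,
\begin{equation}
\label{eq-convex}
F(u')\ge F(u)+\nabla F(u)^\top(u'-u)+\frac{\gamma}{2}Q(u'-u)\qquad\text{for }u,u'\in K.
\end{equation}
Let $F^{(m)}$ be $F$ without the terms involving node $m$.
Let $u^{(m)}$ be a minimiser of $F^{(m)}$ over the same set $K$, selected by a rule that depends only on $F^{(m)}$.
Then $u^{(m)}$ is independent of $N_m$.

\begin{lemma}
\label{le-average}
Let $\varepsilon=8\{\log n/(\gamma rp)\}^{1/2}$.
With probability at least $1-5n^{-7}$, \eqref{eq-gap} holds and, for every $m\in[n]$,
\begin{equation}
\label{eq-average}
|g_m|/d_m\le\varepsilon/4,
\qquad
|\ave_{N_m}(\hat u)-\ave_{S_m}(\hat u)|\le\varepsilon.
\end{equation}
\end{lemma}

\begin{proof}
Given $N_m$, the ratio $g_m/d_m$ is an average of independent centred variables, each with range of length one.
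Given $u^{(m)}$ and $d_m$, the set $N_m$ is a sample without replacement from $S_m$, and the entries of $u^{(m)}$ lie in an interval of length one.
Hence, when $d_m\ge rp/4$, Hoeffding's inequality shows that each of
\begin{equation}
\label{eq-hoeffding}
|g_m|/d_m\le\varepsilon/4,
\qquad
|\ave_{N_m}(u^{(m)})-\ave_{S_m}(u^{(m)})|\le\varepsilon/4
\end{equation}
fails with conditional probability at most $2e^{-d_m\varepsilon^2/8}\le2n^{-2/\gamma}\le2n^{-8}$.
By Lemma \ref{le-gap} and a union bound, \eqref{eq-gap} and \eqref{eq-hoeffding} hold for all $m$ with probability at least $1-5n^{-7}$.

It remains to replace $u^{(m)}$ by $\hat u$ on this event. We have
\begin{equation}
\label{eq-stable}
\frac{\gamma rp}{4}\,\|u^{(m)}-\hat u\|_2^2\le F(u^{(m)})-F(\hat u)\le2d_m.
\end{equation}
The first inequality follows from \eqref{eq-gap} and \eqref{eq-convex}, since $\nabla F(\hat u)^\top(u^{(m)}-\hat u)\ge0$ by the optimality of $\hat u$ on $K$.
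The second holds because $F^{(m)}(u^{(m)})\le F^{(m)}(\hat u)$, while by \eqref{eq-f} each of the $d_m$ deleted terms varies by at most $2$ on $K$.
For $A=N_m$ and for $A=S_m$ we have $|A|\ge d_m$, so the Cauchy--Schwarz inequality gives
\[
|\ave_A(u^{(m)}-\hat u)|\le\frac{\|u^{(m)}-\hat u\|_2}{\sqrt{d_m}}\le\Big(\frac{8}{\gamma rp}\Big)^{1/2}\le\frac{3\varepsilon}{8}.
\]
Adding these two errors to the second bound in \eqref{eq-hoeffding} proves \eqref{eq-average}.
\end{proof}

\subsection{Proof of Theorem \ref{th-main}}
\label{sub-main}

\begin{proof}
Work on the event of Lemma \ref{le-average}, and put $z_j=\max_i\hat u_i-\hat u_j\in[0,1]$.
We claim that
\begin{equation}
\label{eq-local}
4\gamma\,\ave_{N_m}(z)\le z_m+\varepsilon\qquad\text{for every }m\in[n].
\end{equation}
If $z_m=1$, this is clear because $4\gamma\le1$.
If $z_m<1$, we can decrease $\hat u_m$ slightly and recentre without leaving $K$.
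Recentring does not change $F$, so $\partial_mF(\hat u)\le0$.
By \eqref{eq-f}, the mean value theorem and $z\ge0$,
\[
0\ge\partial_mF(\hat u)=\sum_{j\in N_m}f_{mj}'(z_j-z_m)\ge g_m+\sum_{j\in N_m}\Big(\gamma z_j-\frac{z_m}{4}\Big).
\]
Dividing by $d_m/4$ and using the first bound in \eqref{eq-average} proves \eqref{eq-local}.
The second bound in \eqref{eq-average} then gives
\begin{equation}
\label{eq-side}
\ave_{S_m}(z)\le\frac{z_m+2\varepsilon}{4\gamma}\qquad\text{for every }m\in[n].
\end{equation}

Apply \eqref{eq-side} at a node where $z$ vanishes. It shows that $\ave_S(z)\le\varepsilon/(2\gamma)$ for one side $S$.
Now average \eqref{eq-side} over $m\in S$. For the other side $S'$, this gives
\[
\ave_{S'}(z)\le\frac{\varepsilon/(2\gamma)+2\varepsilon}{4\gamma}\le\frac{\varepsilon}{4\gamma^2}.
\]
Since $\ave(\hat u)=0$, we conclude that $\max_i\hat u_i=\ave(z)\le\varepsilon/(4\gamma^2)$.
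The same argument applies to $z_j=\hat u_j-\min_i\hat u_i$, with $\hat u_m$ increased instead of decreased. Therefore
\begin{equation}
\label{eq-final}
\|\hat u\|_\infty^2\le\frac{\varepsilon^2}{16\gamma^4}=\frac{4\log n}{\gamma^5\,rp}<\frac14,
\end{equation}
where the last step is Condition \ref{con-p}.

By \eqref{eq-final}, every inequality defining $K$ is strict at $\hat u$.
As $F$ is convex and invariant under shifts, $\hat u$ minimises $F$ over $\RR^n$, so $\theta^*+\hat u$ is an MLE.
It is unique up to a shift, because \eqref{eq-gap} and $f_{ij}''>0$ make $F$ strictly convex on $\one^\perp$.
Thus $\hat u=\hat\theta-\theta^*-\ave(\hat\theta-\theta^*)\one$, and \eqref{eq-final} is \eqref{eq-main}.
Finally, \eqref{eq-main-b} follows from $\|\hat u\|_2^2\le n\|\hat u\|_\infty^2$ and $n\asymp r$.
\end{proof}

\subsection{Proof of Theorem \ref{th-clt}}
\label{sub-clt}

We now also assume Condition \ref{con-size} and $\kappa=O(1)$, and write $d=rp$.
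Then $d\asymp np$ and $d\to\infty$.
Pathwise relations below hold on the event of Lemma \ref{le-average}, whose probability tends to one and on which $\nabla F(\hat u)=0$.
Expectations are not conditioned on this event.

Let $w_{ij}=\mu'(\theta_i^*-\theta_j^*)$, $H=\nabla^2F(0)$ and $\bar H=\EE H$.
Thus $(Hx)_k=\sum_{j\in N_k}w_{kj}(x_k-x_j)$, $H_{kk}=v_{kk}$ and $\gamma d\le\bar H_{kk}\lesssim d$.
The vector $g$ has mean zero and covariance matrix $\bar H$.
Since $|f_{ij}'''|\le1$, the equation $\nabla F(\hat u)=0$ can be written as
\begin{equation}
\label{eq-taylor}
g+H\hat u+R=0,\qquad|R_k|\le\sum_{j\in N_k}(\hat u_k-\hat u_j)^2.
\end{equation}
From $F(\hat u)\le F(0)$, \eqref{eq-gap} and \eqref{eq-convex}, we get
$\gamma d\|\hat u\|_2^2/4\le\gamma Q(\hat u)/2\le\|g\|_2\|\hat u\|_2$.
As $\EE\|g\|_2^2\lesssim nd$, it follows that
\begin{equation}
\label{eq-l2}
p\|\hat u\|_2^2=O_P(1),\qquad\|R\|_1\le2Q(\hat u)=O_P(n).
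\end{equation}
We need two lemmas.

\begin{lemma}
\label{le-linear}
If $b\in\RR^n$ is nonrandom and $\|b\|_\infty\lesssim1$, then $p\,b^\top\hat u=O_P(1)$.
\end{lemma}

\begin{proof}
Since $\ave(\hat u)=0$, we may assume $\ave(b)=0$.
By \eqref{eq-EQ}, the eigenvalues of $\bar H$ on $\one^\perp$ are at least $\gamma d$.
Hence $\bar Hy=pb$ has a nonrandom solution with $\|y\|_2\lesssim n^{-1/2}$, and so $\|y\|_1\lesssim1$.
The $k$th row of this equation gives $\gamma d|y_k|\le p|b_k|+p\|y\|_1$, whence $\|y\|_\infty\lesssim1/n$.
By \eqref{eq-taylor},
\[
p\,b^\top\hat u=y^\top\bar H\hat u=-y^\top g-y^\top R-\hat u^\top(H-\bar H)y.
\]
The first term has second moment $y^\top\bar Hy=p\,y^\top b\lesssim1$.
The second is $O_P(1)$ by \eqref{eq-l2}.
The $k$th entry of $(H-\bar H)y$ is $\sum_{j\in S_k}(X_{kj}-p)w_{kj}(y_k-y_j)$, which has second moment $O(p/n)$.
Thus $\|(H-\bar H)y\|_2^2=O_P(p)$, and the third term is $O_P(1)$ by \eqref{eq-l2}.
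\end{proof}

The next lemma rests on a sharper form of \eqref{eq-stable}.
We obtain it by evaluating the leave-one-out gradient at the MLE, as in \citet{chen2022} and \citet{peng2025}.

\begin{lemma}
\label{le-neighbour}
For any nonrandom node $m$,
\[
\sum_{j\in N_m}\hat u_j^2=O_P(1),\qquad\sum_{j\in N_m}w_{mj}\hat u_j=O_P(1).
\]
\end{lemma}

\begin{proof}
Let $x$ be $u^{(m)}-\hat u$ with its $m$th entry replaced by zero, and let $Q^{(m)}$ be $Q$ without the edges at $m$.
Inequality \eqref{eq-convex} also holds for the pair $F^{(m)},Q^{(m)}$, and neither function depends on the $m$th coordinate.
Because $\nabla F(\hat u)=0$, the vector $\nabla F^{(m)}(\hat u)$ is supported on $N_m$ and has entries bounded by one.
Together with $F^{(m)}(u^{(m)})\le F^{(m)}(\hat u)$, this gives
\[
\frac{\gamma}{2}Q^{(m)}(x)\le\sqrt{d_m}\,\|x\|_2.
\]
On the other hand, $|\one^\top x|=|u_m^{(m)}-\hat u_m|\le2$ and $d\le n/2$, so \eqref{eq-gap} gives
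\[
Q^{(m)}(x)\ge Q(x)-\|x\|_2^2\ge\frac d2\Big(\|x\|_2^2-\frac4n\Big)-\|x\|_2^2\ge\Big(\frac d2-1\Big)\|x\|_2^2-1.
\]
Since $d_m=O_P(d)$, the last two displays imply $\|x\|_2^2=O_P(1/d)$.

By \eqref{eq-stable} and \eqref{eq-l2}, $p\|u^{(m)}\|_2^2=O_P(1)$.
Given $u^{(m)}$, both
\[
\sum_{j\in S_m}X_{mj}\big(u_j^{(m)}\big)^2
\qquad\text{and}\qquad
\Big\{\sum_{j\in S_m}(X_{mj}-p)w_{mj}u_j^{(m)}\Big\}^2
\]
have expectation at most $p\|u^{(m)}\|_2^2$, so both are $O_P(1)$.
They remain $O_P(1)$ when $u_j^{(m)}$ is replaced by $\hat u_j=u_j^{(m)}-x_j$.
This follows from the Cauchy--Schwarz inequality, the bound on $\|x\|_2$ and $\sum_{j\in S_m}(X_{mj}-p)^2=O_P(d)$.
Finally, $p\sum_{j\in S_m}w_{mj}\hat u_j=O_P(1)$ by Lemma \ref{le-linear}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th-clt}]
Let $m\in M\cup\{1\}$.
The mean value theorem applied to $\partial_mF(\hat u)=0$, together with Lemma \ref{le-neighbour}, gives
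\[
\gamma d_m|\hat u_m|\le|g_m|+\sum_{j\in N_m}|\hat u_j|=O_P(d^{1/2}).
\]
As $d_m\ge d/4$, we obtain $|R_m|\le2d_m\hat u_m^2+2\sum_{j\in N_m}\hat u_j^2=O_P(1)$.
The $m$th row of \eqref{eq-taylor} and Lemma \ref{le-neighbour} now yield
\begin{equation}
\label{eq-expansion}
\hat u_m=-\frac{g_m}{v_{mm}}+O_P\Big(\frac1d\Big).
\end{equation}

It suffices to prove the theorem along subsequences on which $\bar H_{mm}/d$ converges for each of these $s+1$ nodes, say to $\rho_m\in(0,\infty)$.
Then $v_{mm}/d\to\rho_m$ in probability by Chebyshev's inequality.
Remove from each $g_m$ the terms joining $m$ to another node of $M\cup\{1\}$, which changes it by at most $s$.
The remaining $s+1$ sums are mutually independent.
Each consists of independent centred terms bounded by one and has variance $\bar H_{mm}+O(1)$.
By Lindeberg's theorem and \eqref{eq-expansion}, the variables $d^{1/2}\hat u_m$ converge jointly to independent $N(0,1/\rho_m)$ variables.

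Since $\hat\theta_i-\theta_i^*=\hat u_i-\hat u_1$, the vector $d^{1/2}(\hat\theta_i-\theta_i^*)_{i\in M}$ has a centred normal limit with covariance matrix $(\delta_{ij}/\rho_i+1/\rho_1)_{i,j\in M}$.
This matrix is positive definite and is the limit in probability of $d\Sigma$.
Slutsky's theorem finishes the proof.
\end{proof}

\end{document}
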